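# Exact Worst Case Rates for the Conditional Gradient Method and Newton's Method at Singular Minimizers of Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Descent schemes with quadratic subproblems and Goldstein step lengths are studied for a convex functional $f$ on a bounded convex subset $\Omega$ of a Banach space. The minimizer $\xi$ is assumed to satisfy $\langle f'(\xi),x-\xi\rangle\ge\gamma\|x-\xi\|^\nu$ on $\Omega$. If $f'$ is Lipschitz continuous and $\nu>2$, the error of the conditional gradient method is $O(n^{-\nu/(\nu-2)})$. This improves the exponent $\nu(\nu-1)/(\nu(\nu-1)-2)$ previously available under this condition.

For Newton's method, let $f$ be convex and smooth of order $s\ge2$ on a uniform neighborhood of $\Omega$, and put $q=\min\{s,4\}$. Convergence is superlinear for $\nu<q$ and at least linear for $\nu=q$. For $\nu>q$ the error is $O(n^{-1/\beta})$, where
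$$\beta=\frac1{q-1}\Big[1-\frac q\nu+\frac q{s-1}\Big(1-\frac s\nu\Big)_+\Big].$$
These sublinear exponents are exact in the worst case: for each $n$ they are attained by a Euclidean problem whose constants do not depend on $n$, although its dimension does. A conjecture of Hughes on the curvature of $f$ near a minimizer with growth of order $\nu$ is shown to be true for $s\ge\nu$ and false for $s<\nu$.

## 1. Introduction

Let $\Omega$ be a bounded convex set in a real Banach space $X$, and let $f$ be convex and Fréchet differentiable. The problem

$$\min_{x\in\Omega}f(x)\tag{P}$$

is often treated by an iteration of the form

$$x_{n+1}=x_n+\omega_n(\hat x_n-x_n),\qquad \hat x_n\in\arg\min_{y\in\Omega}Q_n(y),\tag{1.1a}$$

$$Q_n(y)=\langle f'(x_n),y-x_n\rangle+\tfrac12M_n[y-x_n].\tag{1.1b}$$

Here $M_n:X\to X^*$ is a nonnegative bounded linear operator, and $M[v]$ stands for $\langle Mv,v\rangle$. Three cases will be considered:

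A. The conditional gradient method, $M_n=0$.

B. The general scheme of Hughes [1], in which the $M_n$ are only required to be uniformly bounded.

C. Newton's method, $M_n=f''(x_n)$.

It is assumed throughout that the subproblems have solutions and that (P) has a solution $\xi$. The error is $r_n=f(x_n)-f(\xi)$. The degree of singularity of $\xi$ is measured by the exponent in the condition

$$\ell(x):=\langle f'(\xi),x-\xi\rangle\ge\gamma\|x-\xi\|^\nu,\qquad\forall x\in\Omega.\tag{1.2}$$

The value $\nu=\infty$ will mean that (1.2) is not imposed, and then $1/\nu=0$. For a bang-bang optimal control, $\nu$ is determined by the multiplicities of the zeros of the switching function (Remark 4.2).

Dunn [2] proved linear convergence of the conditional gradient method for $\nu=2$. For $\nu>2$, Hughes [1, Theorem 3.3], following Dunn, gives a rate with exponent $\nu(\nu-1)/(\nu(\nu-1)-2)$. The same exponent appears in the recent analyses of Kerdreux, d'Aspremont and Pokutta [3] and of Kunisch and Walter [4]. The better exponent $\nu/(\nu-2)$ is obtained in [3] under a global hypothesis: $\Omega$ is uniformly convex and $f'$ is bounded away from zero.

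For Newton's method with Lipschitz continuous $f''$, the results in [1, Theorem 4.1] are superlinear convergence for $\nu<3$, linear convergence for $\nu=3$, and a hierarchy of sublinear estimates for $\nu>3$; see also Hughes and Dunn [5]. That theorem requires the following hypothesis.

**Assumption (A).** For some $c>0$ and all $x\in\Omega$ near $\xi$,
$$\langle f'(x),x-\xi\rangle^2\ge c\,(f(x)-f(\xi))\,f''(x)[x-\xi].$$

Hughes verified (A) for sufficiently smooth $f$ and $\nu\le5$. He conjectured that it holds whenever

$$f(x)-f(\xi)\ge\gamma\|x-\xi\|^\nu,\qquad\forall x\in\Omega,\tag{1.3}$$

for some finite $\nu$. He also read his estimates as evidence that Newton's method remains superior to first order methods at singular minimizers.

Later global estimates have mostly concerned modified methods. Doikov and Nesterov [6] obtain $O(n^{-2})$ by contracting the domain of the subproblem. Doikov, Mishchenko and Nesterov [7] obtain rates up to $O(n^{-3})$, and better ones under uniform convexity, by regularizing the Hessian. Hanzely, Abdukhakimov and Takáč [8] reach $O(n^{-3})$ along the unmodified Newton direction, but assume smoothness in local Hessian norms and a bound on the change of the Hessian between iterates.

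The purpose of this paper is to determine the exact hierarchy for methods A, B and C with Goldstein step lengths. The table lists exponents $p$ in estimates $r_n=O(n^{-p})$. The order of smoothness $s$ is defined in Section 4; $s=3$ means that $f''$ is Lipschitz continuous.

| Method | Explicit exponent in [1] | Exact exponent |
|---|---|---|
| A, $\nu>2$ | $\frac{\nu(\nu-1)}{\nu(\nu-1)-2}$ | $\frac{\nu}{\nu-2}$ |
| B, $\nu>2$ | $\frac13$ | $\frac{\nu}{3(\nu-2)}$ |
| C, $s=3<\nu$ | $\frac12$ without (A) | $\frac{4\nu}{5(\nu-3)}$ |
| C, $s\ge\nu>4$ | $\frac{2\nu(\nu-1)}{\nu(\nu-1)-6}$ under (A) | $\frac{3\nu}{\nu-4}$ |

In particular, when $s=3$, Newton's method has a worse exponent than the conditional gradient method exactly when $\nu>7$. When $s\ge2+\sqrt2$, it has the better rate for every finite $\nu>2$.

The earlier hierarchies rest on a bound for $\|\hat x_n-\xi\|$ at each separate step. Section 2 replaces this with a summed bound: a distant point $\hat x_n$ raises $\ell$, and $\ell$ can never exceed the error. Section 3 treats methods A and B, Section 4 treats Newton's method and Assumption (A), and Section 5 proves the lower bounds for Newton's method.

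## 2. General Convergence Results

Write
$$d_n=\hat x_n-x_n,\qquad \Delta_n=-\langle f'(x_n),d_n\rangle,\qquad e_n=x_n-\xi.$$
Fix $\delta\in(0,\frac12)$. Goldstein's rule takes $\omega_n=1$ if $f(x_n)-f(\hat x_n)\ge\delta\Delta_n$. Otherwise it takes any $\omega_n\in(0,1)$ for which $r_n-r_{n+1}$ lies between $\delta\omega_n\Delta_n$ and $(1-\delta)\omega_n\Delta_n$. Thus

$$r_n-r_{n+1}\ge\delta\omega_n\Delta_n,\tag{2.1}$$

$$f(x_{n+1})-f(x_n)+\omega_n\Delta_n\ge\delta\omega_n\Delta_n\qquad\text{if }\omega_n<1.\tag{2.2}$$

If $f'$ has Lipschitz constant $L$, then (2.2) gives

$$\omega_n\ge\min\{1,\ 2\delta\Delta_n/(L\|d_n\|^2)\}.\tag{2.3}$$

The process stops if $r_n=0$. In upper bounds, $c$ and $C$ denote positive constants depending only on $s,\nu,\delta,\gamma$, the smoothness constant $L$, and upper bounds for $\operatorname{diam}\Omega$ and $r_0$.

An estimate $r_n\le Cn^{-1/\beta}$ is called *exact* if these data can be fixed, together with some $c>0$, so that the following holds. For every $n\ge1$ there are a problem in a finite dimensional Hilbert space and a starting point from which every sequence generated by the method has $r_n\ge cn^{-1/\beta}$.

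**Lemma 2.1.** Let $g_n=\langle f'(x_n),e_n\rangle$. Then $g_n\ge r_n$, $M_n[d_n]\le\Delta_n$, $\Delta_n\ge-Q_n(\xi)$, and

$$\Delta_n\ge\tfrac12\min\{g_n,\ g_n^2/M_n[e_n]\}.\tag{2.4}$$

*Proof.* The first inequality is convexity. The second holds because $Q_n(x_n+td_n)$ is minimized on $[0,1]$ at $t=1$. For the others, note that
$$\Delta_n\ge-Q_n(\hat x_n)\ge-Q_n(x_n-te_n)=tg_n-\tfrac12t^2M_n[e_n],\qquad t\in[0,1].$$
Take $t=1$, or maximize over $t$. QED

**Lemma 2.2.** Let (1.2) hold, with $2\le q\le\nu\le\infty$. Suppose that, for some $a\ge0$ and all $n$,

$$\Delta_n\ge c\,r_n^{1+a},\qquad \omega_n\ge c\min\{1,(\Delta_n/\|d_n\|^q)^{1/(q-1)}\}.\tag{2.5}$$

Put $\beta=(1-q/\nu+qa)/(q-1)$. Then $r_n\le Cn^{-1/\beta}$ if $\beta>0$, and $r_n\le Ce^{-cn}$ if $\beta=0$.

*Proof.* Fix $r\in(0,r_0]$. All sums below extend over the consecutive indices $n$ with $r/2<r_n\le r$, or over any finite initial part of them. By (2.1) and (2.5),
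$$\sum\omega_n\le Cr^{-a}.$$
The functional $\ell$ is affine, so
$$\omega_n\ell(\hat x_n)=\ell(x_{n+1})-\ell(x_n)+\omega_n\ell(x_n).$$
Convexity gives $0\le\ell(x_n)\le r_n$, and therefore $\sum\omega_n\ell(\hat x_n)\le r+r\sum\omega_n$. With $m_n=1+\ell(\hat x_n)/r\ge1$, it follows that

$$\sum\omega_nm_n\le Cr^{-a}.\tag{2.6}$$

By (1.2), or by boundedness when $\nu=\infty$, one has $\|d_n\|\le C(m_nr)^{1/\nu}$. Since $q/(\nu(q-1))\le1$, (2.5) yields
$$\omega_nm_n\ge c\,r^{(1+a-q/\nu)/(q-1)}.$$
Hence (2.6) has at most $Cr^{-\beta}$ terms. Adding these counts for $r=2^{-k}r_0$, $k\ge0$, proves the lemma. QED

The next lemma will put every lower bound example into the required class.

**Lemma 2.3.** Let $F$ be convex and differentiable. Let $\Omega_1$ be the convex hull of a convex set $\Omega_0$ and a point $\xi_1$. Suppose that $\operatorname{diam}\Omega_1\le C$ and that, for some $\Theta>0$,
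$$\langle F'(\xi_1),y-\xi_1\rangle\ge c\,\Theta,\qquad\forall y\in\Omega_0.$$
For $0<r\le1$ put

$$R=r^{1/\nu},\qquad f(x)=(r/\Theta)F(x/R),\qquad\Omega=R\Omega_1,\qquad\xi=R\xi_1.\tag{2.7}$$

Then $\xi$ solves (P), condition (1.2) holds with $\gamma$ depending only on $c,C,\nu$, and $f-f(\xi)\ge cr$ on $R\Omega_0$. The sequences generated by methods A and C for $f$ are $R$ times those for $F$.

*Proof.* For $x=\xi+tR(y-\xi_1)$ with $y\in\Omega_0$ and $t\in[0,1]$, one has $\ell(x)\ge ctr$ and $\|x-\xi\|\le CtR$. This gives the first three assertions. The subproblems and Goldstein's rule are invariant under (2.7). QED

## 3. Convergence Rates for First Order Schemes

**Theorem 3.1.** Let $f$ be convex, let $f'$ have Lipschitz constant $L$ on the bounded convex set $\Omega$, and let (1.2) hold with $\nu\in(2,\infty]$.

(i) If $M_n=0$, or more generally if $Q_n(\xi)\le-r_n$ for all $n$, then $r_n\le Cn^{-1/\beta}$ with $\beta=1-2/\nu$.

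(ii) If $\|M_n\|\le L$ for all $n$, then $r_n\le Cn^{-1/\beta}$ with $\beta=3(1-2/\nu)$.

*Proof.* By (2.3), the second part of (2.5) holds with $q=2$. In case (i), Lemma 2.1 gives $\Delta_n\ge r_n$, so $a=0$. In case (ii), (2.4) and $\|e_n\|\le Cr_n^{1/\nu}$ give $a=1-2/\nu$. Apply Lemma 2.2. QED

**Remark 3.1.** By Taylor's formula, (i) covers Allwright's condition [9] that $M_n[v]\le f''(x)[v]$ for all $x\in\Omega$ and $v\in X$. No uniform convexity of $\Omega$ is needed.

**Theorem 3.2.** The estimate in Theorem 3.1(i) is exact for the conditional gradient method. The estimate in (ii) is exact for the class of bounded operator sequences.

*Proof.* The second assertion is the case $s=2$ of Theorem 5.1 below. For the first, the familiar sparsity argument on a simplex (see [10]) is adapted to (1.2).

For $x=(h,z)\in\mathbb R\times\mathbb R^n$ let $u=1-h-2\sum z_j$ and
$$\|x\|^2=\Big(h+2\sum z_j\Big)^2+|z|^2,\qquad F(x)=-\frac h4+\frac{u^2}2+8n|z|^2+\frac1{8n}\sum jz_j.$$
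Let $\Omega_0=\{h=0,\ z\ge0,\ \sum z_j\le1\}$ and $\xi_1=(1,0)$. Then $\langle F'(\xi_1),y-\xi_1\rangle\ge\frac14$ on $\Omega_0$. Start at $x_0=0$.

Suppose that $k<n$, that $x_k\in\Omega_0$, and that $z_j=0$ for $j>k$. Since $F(x_k)\le\frac12$, one has $\sum z_j\le\frac14$ and $u\ge\frac12$. The partial derivative with respect to $z_{k+1}$ is then at most $-2u+\frac18$. It is negative, it is less than $\partial F/\partial h=-\frac14-u$, and it is less than the derivatives with respect to later coordinates. Hence $\hat x_k$ lies in $\Omega_0$ and uses only the first $k+1$ coordinates of $z$. By induction, $x_n\in\Omega_0$.

Apply Lemma 2.3 with $\Theta=1$ and $r=n^{-1/\beta}$. Then $\|f''\|\le16nr/R^2=16$, $r_0\le1$, and $r_n\ge r/4$. QED

## 4. Newton's Method

Let $U=\{x:\operatorname{dist}(x,\Omega)<1\}$. The functional $f$ is said to be of *class $s$* if it is convex on $U$ and has the following regularity there.

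- For $s=2$, it is twice differentiable and $\|f''\|\le L$.
- For $s>2$ and $k=\lceil s\rceil-1$, the derivatives of orders $2,\dots,k$ are bounded by $L$, and $f^{(k)}$ is Hölder continuous with exponent $s-k$ and constant $L$.

Put $q=\min\{s,4\}$. Points outside $\Omega$ enter the proofs only when $s>3$.

The first lemma uses the known fact that convexity lets the second derivative control the third; see Nesterov [11] and [7].

**Lemma 4.1.** Let $f$ be of class $s$ and let $0<\eta\le1$. There is a constant $C_\eta$ such that, for $x,x+v\in\Omega$,

$$\big|f(x+v)-f(x)-\langle f'(x),v\rangle-\tfrac12f''(x)[v]\big|\le\eta f''(x)[v]+C_\eta\|v\|^q.\tag{4.1}$$

*Proof.* For $q\le3$ this is Taylor's formula. Let $q>3$, $u=v/\|v\|$ and $b=f'''(x)(u,u,u)$. The third derivative is Hölder continuous with exponent $q-3$, so it suffices to bound $|b|\,\|v\|^3$ by the right side of (4.1).

For $0<t<1$,
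$$0\le f''(x\pm tu)[u]\le f''(x)[u]\pm tb+Lt^{q-2}.$$
If $\|v\|<\eta$, the choice $t=\|v\|/\eta$ gives
$$|b|\,\|v\|^3\le\eta f''(x)[v]+L\eta^{3-q}\|v\|^q.$$
If $\|v\|\ge\eta$, the same inequality follows from $|b|\le L$. QED

The second lemma is an interpolation inequality of Landau–Kolmogorov type. For $s\le3$ it is closely related to the lower model in [6, Lemma 1].

**Lemma 4.2.** Let $f$ be of class $s$. Let $x\in\Omega$, $e=x-\xi$ and $g=\langle f'(x),e\rangle>0$. Then

$$f''(x)[e]\le Cg\max\{1,(\|e\|^s/g)^{1/(s-1)}\}.\tag{4.2}$$

*Proof.* The case $s=2$ is immediate. For $s>2$ let $p(t)=f''(x-te)[e]$. Then $p\ge0$ and $\int_0^1p=g-\ell(x)\le g$.

On $[0,t]$, the function $p$ differs from its Taylor polynomial $p_0$ of degree $k-2$ by at most $L\|e\|^st^{s-2}$. Equivalence of norms on polynomials of fixed degree gives $|p_0(0)|\le Ct^{-1}\int_0^t|p_0|$. Therefore
$$p(0)\le C\big(g/t+\|e\|^st^{s-2}\big),\qquad0<t\le1.$$
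Take $t=\min\{1,(g/\|e\|^s)^{1/(s-1)}\}$. QED

**Theorem 4.1.** Let $f$ be of class $s$, let $\Omega$ be bounded and convex, and let (1.2) hold with $\nu\in[1,\infty]$. Let $M_n=f''(x_n)$.

(i) If $\nu>q$, then $r_n\le Cn^{-1/\beta}$, where

$$\beta=\frac1{q-1}\Big[1-\frac q\nu+\frac q{s-1}\Big(1-\frac s\nu\Big)_+\Big].\tag{4.3}$$

(ii) If $\nu=q$, then $r_n\le Ce^{-cn}$.

(iii) If $\nu<q$, then either the process terminates, or $\omega_n=1$ eventually and $r_{n+1}/r_n\to0$.

*Proof of (i) and (ii).* By (2.4), (4.2) and $\|e_n\|\le Cr_n^{1/\nu}$, the first part of (2.5) holds with
$$a=\frac{(1-s/\nu)_+}{s-1}.$$
If $\omega_n<1$, combine (2.2), Lemma 4.1 with $\eta=\frac12$, and $M_n[d_n]\le\Delta_n$. The result is
$$\delta\omega_n\Delta_n\le\omega_n^2\Delta_n+C\omega_n^q\|d_n\|^q.$$
This gives the second part of (2.5), and Lemma 2.2 applies.

*Proof of (iii).* Part (i) with $\nu=\infty$ gives $r_n\to0$, so $e_n\to0$. Drop the index $n$, and write $H=f''(x)$, $\hat e=\hat x-\xi$ and $\hat r=f(\hat x)-f(\xi)$.

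The inequality $Q(\hat x)\le Q(\xi)$ implies $\langle f'(x),\hat e\rangle\le\frac12H[e]$. Hence $\ell(\hat x)\le C\|e\|$, and $\hat e\to0$. Since $q>\nu$, condition (1.2) now gives

$$\|e\|^q=o(1)\,r,\qquad\|\hat e\|^q=o(1)\,\hat r.\tag{4.4}$$

The second difference $f(x)-2f(x-e/2)+f(\xi)$ is at most $r$. By (4.1) with $\eta=\frac1{12}$, it is at least $\frac18H[e]-C\|e\|^q$. Thus $H[e]\le Cr$.

Optimality of $\hat x$ gives $Q(\hat x)+\frac12H[\hat e]\le Q(\xi)$. Apply (4.1) at $\hat x$ and at $\xi$, and use $H[d]\le2H[e]+2H[\hat e]$. For $\eta\le\frac14$ one obtains
$$\hat r\le3\eta H[e]+C'_\eta\big(\|e\|^q+\|\hat e\|^q\big).$$
Since $\eta$ is arbitrary, (4.4) shows that $\hat r=o(r)$ and $\|d\|^q=o(r)$.

Finally, convexity gives $\Delta\ge r-\hat r$, while (4.1) gives
$$f(x)-f(\hat x)\ge(\tfrac12-\eta)\Delta-o(r).$$
With $\eta<\frac12-\delta$, the unit step is eventually accepted. QED

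**Theorem 4.2.** Let $2\le s<\infty$ and $1\le\nu<\infty$. If $s\ge\nu$, every functional of class $s$ satisfying (1.3) satisfies (A). If $s<\nu$, this is false already for $\Omega=[0,1]\subset\mathbb R$.

*Proof.* If $s\ge\nu$, then (1.3) gives $\|e\|^s\le C(f(x)-f(\xi))\le Cg$. By (4.2), $f''(x)[e]\le Cg$, and (A) follows.

Let $s<\nu$. Put $t_k=2^{-k}$ and $w_k=t_k^{(\nu-1)/(s-1)}$, so that $w_k/t_k\to0$. Let $b\ge0$ be smooth and supported in $[-1,1]$, with $b(0)=1$. Define $f$ by $f(0)=f'(0)=0$ and
$$f''(x)=|x|^{\nu-2}+\sum_{k\ge k_0}w_k^{s-2}\,b\big((x-t_k)/w_k\big).$$
For large $k_0$ the summands have disjoint supports, and $f$ is of class $s$. The $k$th summand has integral $O(t_k^{\nu-1})$, so $f'(x)\le Cx^{\nu-1}$ on $[0,1]$. Also $f(x)\ge cx^\nu$ and $f''(t_k)\ge t_k^{\nu-1}/w_k$. Consequently
$$\frac{f'(t_k)^2}{f(t_k)f''(t_k)}\le C\,\frac{w_k}{t_k}\to0.$$
QED

**Remark 4.1.** Under (A) one may take $a=0$ near $\xi$. For $s=3<\nu$, Lemma 2.2 then gives $O(n^{-2\nu/(\nu-3)})$. This improves [1, Theorem 4.1(ii)] under its own hypotheses.

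**Remark 4.2.** Let $\Omega=\{u\in L^1[0,1]:|u|\le1\}$ and $f(u)=\Phi(\int_0^1B(t)u(t)\,dt)$, where $B$ is a bounded vector function and $\Phi$ is convex and $C^\infty$. This is the terminal cost problem for a linear control system.

Suppose that the switching function $S$, which represents $f'(\xi)$, satisfies $\operatorname{meas}\{|S|\le t\}\le Ct^{1/m}$ for some $m\ge1$. This holds if $S$ is smooth and its zeros have multiplicity at most $m$. Then
$$\ell(u)=\int|S|\,|u-\xi|\ge t\big(\|u-\xi\|_1-2Ct^{1/m}\big),\qquad t>0,$$
and a suitable choice of $t$ gives (1.2) with $\nu=m+1$.

For $m=2$, the conditional gradient estimate improves from $n^{-3/2}$ to $n^{-3}$, and Newton's method is superlinear. For $m=3$, the estimate improves from $n^{-6/5}$ to $n^{-2}$, and Newton's method is at least linear. For $m>3$, Newton's method has error $O(n^{-3(m+1)/(m-3)})$.

## 5. Lower Bounds for Newton's Method

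**Theorem 5.1.** For every $s\ge2$, every $\nu\in(q,\infty]$ and every $\delta\in(0,\frac12)$, the estimate in Theorem 4.1(i) is exact.

The main case is $s<\nu$. The functional will have a narrow band of high curvature lying across the route to $\xi$, and this band keeps the Newton point close to the iterate. The iterates advance through one block of coordinates at a time. The last step in each block shifts the band so that the iterate is again at its center. When $s>4$, many shorter steps, limited by quartic terms, are inserted into each block.

In this section constants depend only on $s,\nu$ and $\delta$.

Let $N=2^I$, $\alpha=1/(2s-1)$, $\Theta=N^{(s-1)\alpha}$ and $w=N^{-s\alpha}$. Then

$$Nw=\Theta,\quad w^{1-s}=\Theta^s,\quad\Theta^{-2}\le w\le\Theta^{-1},\quad N^{1-\alpha}=\Theta^2,\quad N^{1+\alpha}=w^{-2}.\tag{5.1}$$

On $\mathbb R^N$ let $E_i$ be the operator that averages over dyadic blocks of length $2^i$. The operators $D_i=E_i-E_{i+1}$ for $i<I$, together with $D_I=E_I$, are mutually orthogonal projections whose sum is the identity. Put $T=\sum_{i=0}^I2^{-i\alpha}D_i$. Its eigenvalues lie in $[N^{-\alpha},1]$, and

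$$\|Tb\|_\infty\le C\|b\|_\infty,\qquad(T^{-1})_{mm}\le C,\qquad\langle T\mathbf 1_{[p,N]},\mathbf 1_{[p,N]}\rangle\le C\Theta^2.\tag{5.2}$$

These follow by summing geometric series, using respectively $\|D_i\|_{\infty\to\infty}\le2$, $(D_i)_{mm}\le2^{-i}$, and $|D_i\mathbf 1_{[p,N]}|^2\le2^{i+1}$.

Fix an integer $J\ge0$. The space consists of points $x=(h,Y,z)\in\mathbb R\times\mathbb R^N\times\mathbb R^{N\times J}$, with the Hilbert norm
$$\|x\|^2=\Theta^{-2}h^2+\langle T^{-1}Y,Y\rangle+|z|^2.$$
Let $\mathcal C$ be the cone defined by $h\ge0$, $z\ge0$ and $Y_m\ge\sum_jz_{mj}$. Its generators form a basis:

- for $j\le J$, generator $(m,j)$ has $Y_m=z_{mj}=1$;
- generator $(m,J+1)$ has $Y_m=1$;
- the final generator has $h=1$.

All other entries are zero. Order the generators lexicographically, with the $h$ generator last. Let $\pi$ be the linear functional that has value $k$ on the $k$th generator. A small multiple of $\pi$ will make every subproblem solution unique.

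Put $\sigma=\delta/16$, and choose smooth functions $\chi$ and $\phi$ such that
$$\chi(u)=u\ \ (u\le1),\qquad\chi(u)=0\ \ (u\ge2),$$
$$\phi(u)=-u\ \ (u\le\tfrac12),\qquad0\le\phi''\le\sigma,\qquad\phi''(u)=\sigma\ \ (u\ge1).$$
Define
$$A=h+\sum_mw\chi(Y_m/w),\qquad b_m=\chi'(Y_m/w),\qquad W=1+\Theta^{-2}\langle Tb,b\rangle,$$
$$\Gamma=\sqrt{A^2+W^2},\qquad F_0=\sum_mw\phi(Y_m/w)+\lambda\Gamma,$$

$$F=-h+F_0+\kappa\sum z_{mj}^4+\varepsilon\pi.\tag{5.3}$$

The positive parameters $\lambda,\kappa,\varepsilon$ will be chosen in that order.

**Lemma 5.1.** There is a constant $\lambda\in(0,\sigma]$ for which $F_0$ is convex and $|\lambda\,\partial\Gamma/\partial Y_m|\le\sigma$. For $2\le k\le s$,
$$\|F_0^{(k)}\|\le C(\Theta^k+w^{1-k}).$$
If $s>2$ and $k=\lceil s\rceil-1$, the Hölder constant of $F_0^{(k)}$ with exponent $s-k$ is at most $C\Theta^s$.

*Proof.* The definition of the norm gives $|Y|\le\|x\|$ and $\|A'\|=\Theta\sqrt W$. By (5.1),
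$$\|W'\|\le C\sqrt W/(\Theta w)\le C\Theta\sqrt W.$$
For each fixed $i\ge2$,

$$\|A^{(i)}\|\le Cw^{1-i},\qquad\|W^{(i)}\|\le C\Theta^{-2}w^{-i}\le Cw^{1-i}.\tag{5.4}$$

For $W$, this follows from Leibniz's rule. Use $\|T\|\le1$ when both factors $b$ are differentiated, and $\|Tb\|_\infty\le C$ when only one is.

The function $(A,W)\mapsto\Gamma$ is convex, and its partial derivatives satisfy $|\Gamma_A|\le1$ and $0\le\Gamma_W\le1$. In $W''$, the term in which both factors $b$ are differentiated is nonnegative. The remaining term, and $A''$, involve only coordinates with $Y_m/w\in[1,2]$. Hence, if $v_m$ denotes the $Y_m$ component of $v$,
$$\Gamma''(x)[v]\ge-Cw^{-1}\sum_{m:\,Y_m/w\in[1,2]}v_m^2.$$
On these coordinates the $\phi$ terms contribute $\sigma w^{-1}v_m^2$. Also $|\partial\Gamma/\partial Y_m|\le C+C\Theta^{-2}w^{-1}\le C$. A small $\lambda$ therefore gives the first assertion.

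The derivatives of order $j\ge1$ of $\Gamma$ with respect to $(A,W)$ are bounded by $CW^{1-j}$. For $k\ge2$, use the chain rule to write $\Gamma^{(k)}=U_k+V_k$, where $U_k$ collects the terms containing only first derivatives of $A$ and $W$. Then
$$\|U_k\|\le CW^{1-k/2}\Theta^k\le C\Theta^k,\qquad\|U_k'\|\le C(\Theta^{k+1}+\Theta^{k-1}w^{-1})\le C\Theta^{k+1}.$$
A term of $V_k$ has $j$ factors that are derivatives of $A$ or $W$, and $j_1\le j-1$ of them are of first order. By (5.4) and $\Theta\le w^{-1}$, its norm is at most
$$CW^{1-j+j_1/2}\,\Theta^{j_1}w^{j-k}\le Cw^{1-k}.$$
In the same way, $\|V_k'\|\le Cw^{-k}$. The $\phi$ terms satisfy the same bounds as $V_k$. Interpolating separately for $U_k$ and for the remaining terms gives the Hölder constant $C(\Theta^s+w^{1-s})\le C\Theta^s$. QED

**Lemma 5.2.** There are constants $C_1$ and $C_2\ge1$ with the following property. Let $\kappa=C_1(J/w)^3$, and let $\varepsilon>0$ be sufficiently small, depending on $N$ and $J$. Apply Newton's method to $F$ on $\mathcal C$, starting from $0$. Then each of the first $N(J+1)$ subproblems has a unique solution, and this solution lies in
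$$\Omega_0=\Big\{x\in\mathcal C:\ h=0,\ \sum Y_m\le C_2\Theta,\ \|x\|\le C_2\Big\}.$$

*Proof.* Write
$$\varepsilon\pi=\varepsilon_*h+\sum_m\varepsilon_mY_m-\sum_{m,j}\varepsilon'_jz_{mj},$$
where $\varepsilon_m=\varepsilon m(J+1)$ and $\varepsilon_j'=\varepsilon(J+1-j)$. All coefficients are at most $\bar\varepsilon=\varepsilon(N(J+1)+1)$. Require $\bar\varepsilon\le\frac14$. The minimizer $u_m$ of $\phi(u)+\varepsilon_mu$ then lies in $[2,1+1/\sigma]$.

The induction hypothesis, at the step associated with generator $(p,j)$, is as follows:

(a) $h=0$, $Y_m\ge2w$ for $m<p$, and $Y_m=0$ for $m>p$;

(b) $z_{mi}>0$ exactly when $(m,i)$ precedes $(p,j)$, and $\sum_iz_{mi}\le w/2$ for every $m$;

(c) $Y_p=\sum_iz_{pi}\le(j-1)w/(2J)$, with $Y_p=0$ if $J=0$;

(d) the quantity
$$P=\frac{\sigma}{2w}\sum_{m<p}(Y_m-u_mw)^2+\kappa\sum z_{mi}^4$$
is at most a constant $P^*$.

These conditions hold at $x=0$ with $(p,j)=(1,1)$. Suppose for the moment that every positive entry $z_{mi}$ also satisfies

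$$\bar\varepsilon\le\kappa z_{mi}^3.\tag{5.5}$$

*The subproblem.* At the iterate, $b=\mathbf 1_{[p,N]}$, so $1\le W\le C$ by (5.2). Moreover $W'=0$, $W''=0$, $A''=0$, and $A=Y_p\in[0,\frac12]$. Thus $0\le\Gamma_A\le1$ and $c\le\Gamma_{AA}\le1$.

Apart from $\varepsilon\pi$, the quadratic model is a sum of strictly convex quadratics in the following variables:

- each $Y_m$ with $m<p$;
- each $z_{mi}$ that is positive at the iterate;
- the single sum $h+\sum_{m\ge p}Y_m$.

The generators from $(p,j)$ onward enter only through the last sum, and they enter it equally. The term $\varepsilon\pi$ therefore assigns all their weight to $(p,j)$. The resulting problem is separable, and its unconstrained minimizer has
$$\hat Y_m=u_mw\quad(m<p),\qquad\hat Y_p=Y_p+\tau,\qquad\tau=\frac{1-\lambda\Gamma_A-\varepsilon_p+\varepsilon_j'}{\lambda\Gamma_{AA}}\in\Big[\frac1{2\lambda},C\Big].$$
Each positive entry $z_{mi}$ is changed by $-z_{mi}/3+\varepsilon''/(12\kappa z_{mi}^2)$, for some $\varepsilon''\in[0,\bar\varepsilon]$. By (5.5), this change lies in $[-z_{mi}/3,-z_{mi}/4]$. Generator $(p,j)$ receives a weight between $\tau$ and $\tau+1$.

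All generators up to $(p,j)$ have positive weight at this point. It is therefore feasible, and it is the unique solution $\hat x$. By (5.1) and (5.2), $\hat x\in\Omega_0$ for a suitable $C_2$; here one uses $|\hat z|\le|\hat Y|$. Since $\hat x$ is in the relative interior of a face containing $x$, one has $\Delta=F''(x)[d]$. Consequently

$$\tfrac12\tau+\tfrac34P\le\Delta\le\tau+2P.\tag{5.6}$$

Let $\omega$ be the step length. The coordinates $Y_m$ with $m<p$ remain at least $2w$ along the step, so $\Gamma$ changes only through $Y_p$.

*The case $j\le J$.* The functional $F-\kappa z_{pj}^4$ is convex and has the same derivative as $F$ at $x$. Since the step decreases $F$, it follows that $\kappa(\omega\tau)^4\le\omega\Delta$. By (5.6) and $\tau\ge2$,
$$\kappa(\omega\tau)^3\le1+P^*.$$
With $C_1=8(1+P^*)$, the increase $\omega\tau$ in $Y_p$ is at most $w/(2J)$. Thus (a)–(c) hold for $(p,j+1)$.

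*The case $j=J+1$.* Suppose that the new value of $Y_p$ were less than $2w$. Then $\omega<2w/\tau\le\delta/4$, so (2.2) applies. Its left side is the remainder after linearization, which can be bounded in three parts.

- The terms in $P$ contribute at most $\frac12\omega^2\Delta$, because their second derivatives do not increase along the step.
- The term $w\phi(Y_p/w)$ contributes at most $2\sigma\omega\tau$.
- The term $\lambda\Gamma$ contributes at most $2\sigma\omega\tau$, by Lemma 5.1.

Since $\tau\le2\Delta$, the total is at most $(\frac\delta8+\frac\delta2)\omega\Delta$. This contradicts (2.2). Hence the new $Y_p$ is at least $2w$, and (a)–(c) hold for $(p+1,1)$. In particular, $\omega\tau\ge w$.

*The bound on $P$.* In either case, $F-P$ decreases by at most $C_3\omega$, where $C_3$ does not depend on $P^*$ or $\kappa$. To see this, note that $\lambda\Gamma$ decreases by at most $\sigma\omega\tau$, and the terms linear in $z$ by at most $\omega(\tau+1)$. The contribution of $w\phi(Y_p/w)+\varepsilon_pY_p$ decreases by at most $\omega\tau$ when $j\le J$. When $j=J+1$ it is replaced by its minimum, a decrease of at most $u_pw\le(1+1/\sigma)\omega\tau$.

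By (2.1) and (5.6), the new value of $P$ is therefore at most
$$(1-\tfrac34\delta\omega)P+C_3\omega.$$
The choice $P^*=2C_3/\delta$ preserves (d).

*The choice of $\varepsilon$.* All iterates lie in the convex set $\Omega_0$, and $\Delta\ge1$. By (2.3), the step lengths have a positive lower bound independent of $\varepsilon$. The same is then true of each entry of $z$ when it first becomes positive. Afterward that entry retains at least two thirds of its value at each step. There are finitely many steps, so a sufficiently small $\varepsilon$ guarantees (5.5) throughout. QED

*Proof of Theorem 5.1.* First let $s<\nu$. Take $\xi_1=(4C_2\Theta,0,0)$, and let $\Omega_1$ be the convex hull of $\Omega_0$ and $\xi_1$. For $y\in\Omega_0$,
$$\langle F'(\xi_1),y-\xi_1\rangle\ge(1-\lambda)\,3C_2\Theta-\bar\varepsilon\,4C_2\Theta\ge\Theta.$$
Also $\operatorname{diam}\Omega_1\le C$ and $F(0)-F(\xi_1)\le C\Theta$. Since $\Omega_0\subset\Omega_1\subset\mathcal C$, Lemma 5.2 applies equally to the method on $\Omega_1$.

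Define $r$ by $r^{1-s/\nu}=\Theta^{1-s}$, and let $R=r^{1/\nu}$. Thus $r\Theta^{s-1}=R^s$. Choose
$$J=0\quad\text{if }s\le4,\qquad J=\big\lfloor w(\Theta R^4/r)^{1/3}\big\rfloor\quad\text{if }s>4.$$
Apply (2.7). Because $\Theta/R\ge1$ and $wR\le1$, Lemma 5.1 bounds all the required derivatives and the Hölder constant of the rescaled $F_0$ by $Cr\Theta^{s-1}/R^s=C$. The rescaled quartic terms have coefficient $r\kappa/(\Theta R^4)\le C$. Hence $f$ is of class $s$, with constants independent of $N$.

By Lemma 2.3, the error remains at least $r$ for $N(J+1)$ steps. From (5.1) and the choice of $J$,
$$N(J+1)\ge\Theta\,(\Theta R^q/r)^{1/(q-1)}=r^{-\beta}.$$
The number $r$ is a fixed negative power of $N$. Taking the least power of two $N$ with $r^{-\beta}\ge n$ gives $r_n\ge cn^{-1/\beta}$.

Now let $s\ge\nu>q$. Then $q=4$ and $\beta=(1-4/\nu)/3$, and a quartic polynomial suffices. For $x=(h,z)\in\mathbb R\times\mathbb R^n$ put $A=h+\sum z_j$ and $\|x\|^2=A^2+|z|^2$. Define
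$$F=\psi(A)+10^4n^3\sum z_j^4+\varepsilon\Big(\sum jz_j+(n+1)h\Big),\qquad\psi(A)=-\frac A3+\frac{(2-A)^4}{48}.$$
Let $\Omega_0=\{h=0,\ z\ge0,\ \sum z_j\le\frac32\}$ and $\xi_1=(2,0)$. For small $\varepsilon$, one has $\langle F'(\xi_1),y-\xi_1\rangle\ge\frac17$ on $\Omega_0$.

Start at $0$. Suppose that an iterate lies in $\Omega_0$ and has exactly its first $j-1$ entries of $z$ positive, where $j\le n$. Descent gives $10^4n^3\sum z_i^4\le1$, so $A\le\frac1{10}$ by Hölder's inequality.

Solve the subproblem on the orthant as in Lemma 5.2. Each positive $z_i$ decreases by an amount between $z_i/4$ and $z_i/3$, and only $z_j$ becomes newly positive. The sum $A$ increases by
$$\tau=\frac{-\psi'(A)-\varepsilon j}{\psi''(A)}\in[0.9,1.1].$$
This unique solution lies in $\Omega_0$. Since $\Delta\ge\psi''(A)\tau^2\ge\frac12$, the choice of $\varepsilon$ is justified as before. Thus $x_n\in\Omega_0$.

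Apply Lemma 2.3 with $\Theta=1$ and $r=n^{-1/\beta}$. Then $rn^3/R^4=1$. Apart from a linear term, $f$ is a sum of fourth powers whose derivatives are uniformly bounded on $U$. It is therefore of class $s$ with constants independent of $n$, and $r_n\ge r/7$. QED

**Remark 5.1.** The last example also works with $\nu=\infty$. Hence, without a growth condition, no order of smoothness gives an exponent greater than $3$. By Theorem 4.1, every exponent below $3$ holds for sufficiently large $s$.

**Remark 5.2.** The lower bounds use a different problem for each $n$, and the dimension grows with $n$. They do not determine the exact rates in a fixed dimension, or decide whether a single problem attains the worst case rate for all $n$.
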